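\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{microtype}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Rcv}{Rcv}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Short Proof of Fast Multidimensional Consensus\\ in Non-split Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider agents that repeatedly exchange vectors from a real inner product
space in order to approach a common point in the convex hull of their inputs.
The network is dynamic and non-split: in each round, any two agents hear from a
common agent.
F\"ugger and Nowak [DISC 2018] proved that their algorithms MidExtremes and
ApproachExtreme then multiply the diameter of the values by at most
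$\sqrt{7/8}$ and $\sqrt{31/32}$ per round, whatever the dimension.
We replace their two proofs by a single argument of three displayed lines,
which gives $\sqrt{7/8}$ for both algorithms.
A variant gives $\sqrt{6/7}$ for MidExtremes.
As bounds on one round with an arbitrary non-split graph, $\sqrt{6/7}$ for
MidExtremes and $\sqrt{7/8}$ for ApproachExtreme are best possible if there are
at least five agents and the dimension is at least three.
\end{abstract}

\section{Introduction}

In the asymptotic consensus problem, each of $n$ agents starts with a vector and
revises it in rounds of communication.
All vectors have to tend to the same point of the convex hull of the inputs.
In approximate consensus, which goes back to Dolev et al.~\cite{DLPSW86}, the
agents instead have to stop, with outputs in that hull and at most
$\varepsilon$ apart.
Charron-Bost et al.~\cite{CBFN15} studied these problems in dynamic networks and
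reduced several models to that of \emph{non-split} communication graphs, in
which any two agents share an in-neighbor.

Early bounds on the speed of convergence in $\IR^d$ deteriorate as $d$ or $n$
grows.
This is so for the Byzantine-tolerant algorithms of Mendes et
al.~\cite{MHVG15} and for the Centroid algorithm~\cite{CBFN16c}.
F\"ugger and Nowak~\cite{FN18} removed both dependencies.
Their main theorem says that, in non-split networks, the MidExtremes algorithm
multiplies the diameter of the values by at most $\sqrt{7/8}$ per round in every
inner product space, and by at most $1/2$ on the real line.
For the computationally cheaper ApproachExtreme algorithm they obtained
$\sqrt{31/32}$ and $3/4$.

Recent work measures progress by the radius of the smallest enclosing ball.
Melnyk~\cite{Mel26} obtained the factor $1/\sqrt2$ for the BallMidpoint
algorithm in fully connected Byzantine systems, and Aab et al.~\cite{AMS26}
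obtained $\sqrt{2d/(3d+1)}$ for the same rule in non-split networks.
Milentijevi\'c and Schmid~\cite{MS26} obtained $\sqrt3/2$ for the MidExtremes
rule in a synchronous Byzantine setting, where the sets to which it is applied
have a point common to \emph{all} correct agents.
These results concern another algorithm or assume more than pairwise
intersections, so they do not contain the theorems of~\cite{FN18}.
The simplest earlier proofs of those theorems that we know are the original
ones.

\subsection{Contribution}

We give one short proof of both theorems of F\"ugger and Nowak, with a better
constant for ApproachExtreme; see Theorem~\ref{thm:main} and
Table~\ref{tab:sum}.

In either algorithm, two agents move to the midpoints of two segments $ab$ and
$a'b'$.
The original analysis is built on the diameter $\gamma$ of the four endpoints.
It applies the formula for the median of a triangle three times, bounding the
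distances between endpoints of different segments by~$\gamma$.
It shows $\gamma\leq\norm{a-b}+\norm{a'-b'}$ by going through the pairs of
endpoints, and it maximizes a quadratic function under this constraint.
For ApproachExtreme the constraint is false in general.
That algorithm therefore gets a second geometric lemma, a second list of
triangle inequalities, and a weaker constant.

Our observation is that \emph{one} pair of endpoints is enough.
Euler's quadrilateral identity~\cite{Eul1750} expresses the squared distance of
the midpoints by four positive and two negative terms.
The triangle inequality for the single pair $a,a'$ shows that the negative terms
cancel half of one positive term.
Three and a half terms out of four remain, which is the constant $7/8$.
The parameter $\gamma$, the other pairs, and the maximization all disappear.
So does the separate treatment of ApproachExtreme, because the argument only
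uses that $b$ is farthest from $a$, and never that $a$ is farthest from~$b$.

The ingredients are not ours.
Euler's identity is classical, and we verify it by one expansion.
It is also what the three median formulas of~\cite{FN18} combine to if they are
kept as equalities.
The triangle inequality that we use is one of those in~\cite{FN18}.
On the real line we give a direct version of the safety argument of
Charron-Bost et al.~\cite{CBFN16}, which is cited in~\cite{FN18}.
To our knowledge, the cancellation against a single term and the starred
constants in Table~\ref{tab:sum} are new.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & MidExtremes & ApproachExtreme\\
\hline
F\"ugger and Nowak~\cite{FN18} & $\sqrt{7/8}$ & $\sqrt{31/32}$\\
\hline
common proof (Theorem~\ref{thm:main}) & $\sqrt{7/8}$ &
$\sqrt{7/8}$\,\textsuperscript{*}\\
\hline
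worst case for $n\geq5$, $\dim V\geq3$ (Theorem~\ref{thm:sharp}) &
$\sqrt{6/7}$\,\textsuperscript{*} & $\sqrt{7/8}$\,\textsuperscript{*}\\
\hline
\end{tabular}
\caption{Bounds on the ratio of successive diameters, over all non-split graphs,
for values in a real inner product space $V$.}
\label{tab:sum}
\end{table}

The whole proof of Theorem~\ref{thm:main} is in Section~\ref{sec:main} and
invokes no earlier result.
The last row of the table is a supplement, proved in Section~\ref{sec:sharp}.

\section{Model and Problem}

We work in the setting of~\cite{FN18}.
Throughout, $V$ is a real inner product space of finite or infinite dimension,
$\norm{\cdot}$ is its norm, and $\diam(A)=\sup_{x,y\in A}\norm{x-y}$.

\subsection{Dynamic Network Model}

Agent $i\in\{1,\dots,n\}$ has an input $y_i(0)\in V$ and holds $y_i(t)\in V$
after round $t\geq1$.
Round $t$ is governed by a directed graph $G_t$ on the agents that contains all
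self-loops.
In this round, agent $i$ learns the set
\[
\Rcv_i(t)=\{\,y_k(t-1) : (k,i)\in G_t\,\}
\]
and then computes $y_i(t)$.
A \emph{network model} is a nonempty set of graphs from which the $G_t$ are
chosen arbitrarily.
It is \emph{non-split} if, in each of its graphs, any two agents share an
in-neighbor.
In that case $\Rcv_i(t)\cap\Rcv_j(t)\neq\emptyset$ for all $i$, $j$, and $t$.

\subsection{Problem Formulation}

Let $H(t)$ be the convex hull of $y_1(t),\dots,y_n(t)$.
\emph{Asymptotic consensus} demands that, in every execution, all sequences
$y_i(t)$ converge to one point of $H(0)$.
In \emph{approximate consensus}, the agents know $\varepsilon>0$ and an upper
bound on the diameter of the inputs.
Each must eventually decide on a point of $H(0)$, and any two decisions must be
at distance at most $\varepsilon$.

\subsection{Performance Metrics}\label{sec:metrics}

Write $\Delta(t)=\diam\{y_1(t),\dots,y_n(t)\}=\diam H(t)$ and
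$\Delta=\Delta(0)$.
The \emph{round-by-round convergence rate} is $c(t)=\Delta(t)/\Delta(t-1)$, with
$0/0$ read as $0$.
The \emph{convergence time} $T(\varepsilon)$ is the least $t\geq0$ such that
$\Delta(\tau)\leq\varepsilon$ for all $\tau\geq t$.

The algorithms below only form midpoints of received values, so the compact sets
$H(t)$ are nested.
Suppose that $c(t)\leq\beta$ for all $t\geq1$, where $0<\beta<1$.
Then $\Delta(t)\leq\beta^t\Delta$, so $T(\varepsilon)=0$ for
$\varepsilon\geq\Delta$ and
\begin{equation}\label{eq:time}
T(\varepsilon)\leq
\left\lceil\log_{1/\beta}\frac{\Delta}{\varepsilon}\right\rceil
\qquad\text{for } 0<\varepsilon<\Delta .
\end{equation}
The sets $H(t)$ shrink to a point, which gives asymptotic consensus.
Deciding at the time in~\eqref{eq:time}, computed from the known bound on
$\Delta$, gives approximate consensus.
Finally, every limit still reachable after round $t$ lies in $H(t)$, so the
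contraction rate in the sense of~\cite{FN18,FNS18} is at most $\beta$.
It thus suffices to bound $c(t)$.

\section{Algorithms}

We recall the two algorithms, isolate the property that they share, and state
the results.

\subsection{Non-split Network Models}

Call an algorithm a \emph{farthest-point algorithm} if, for every agent $i$ and
round $t\geq1$, there are $a,b\in\Rcv_i(t)$ with
\[
y_i(t)=\frac{a+b}{2}
\qquad\text{and}\qquad
\norm{a-z}\leq\norm{a-b}\quad\text{for all } z\in\Rcv_i(t).
\]
Both algorithms of~\cite{FN18} are of this kind, however ties are broken:
\begin{itemize}
\item \emph{MidExtremes} takes two received values $a,b$ at maximum distance.
\item \emph{ApproachExtreme} takes $a=y_i(t-1)$ and a received value $b$
farthest from $a$.
\end{itemize}

The following statement contains Theorems~1 and~2 of~\cite{FN18}.

\begin{thm}\label{thm:main}
Consider a farthest-point algorithm in a non-split network model with values in
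a real inner product space $V$.
Every execution satisfies $c(t)\leq\beta$ for all $t\geq1$, and hence the time
bound~\eqref{eq:time}, with $\beta=\sqrt{7/8}$.

If $V=\IR$, one can take $\beta=3/4$, and for MidExtremes $\beta=1/2$.
\end{thm}

The same method determines the worst case of a single round for both algorithms.

\begin{thm}\label{thm:sharp}
Let $V$ be a real inner product space.
\begin{enumerate}
\item[(i)] In every non-split network model, MidExtremes satisfies
$c(t)\leq\sqrt{6/7}$ for all $t\geq1$.
\item[(ii)] If $n\geq5$ and $\dim V\geq3$, then the supremum of $c(1)$ over all
inputs and all non-split graphs is $\sqrt{6/7}$ for MidExtremes and
$\sqrt{7/8}$ for ApproachExtreme, however ties are broken.
\end{enumerate}
\end{thm}

\subsection{Asynchronous Byzantine Message Passing}

The application to Byzantine faults in~\cite{FN18} rests on the following
construction of Mendes et al.~\cite{MHVG15}, which we use in the same way.
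Consider a fully connected asynchronous system with values in $\IR^d$, at most
$f$ Byzantine agents, and $n>(d+2)f$.
Rounds can then be organized so that, in each of them, every correct agent $i$
obtains a compact convex set $S_i$, its \emph{safe area}.
The safe areas of a round intersect pairwise and lie in the convex hull of the
correct agents' values from the preceding round.

Let agent $i$ move to the midpoint of two points of $S_i$ at maximum distance.
Lemma~\ref{lem:main} below applies to arbitrary sets, and in particular to $S_i$
and $S_j$.
Each round therefore multiplies the diameter of the correct values by at most
$\sqrt{7/8}$.
This recovers the bound of $\lceil\log_{\sqrt{8/7}}(\Delta/\varepsilon)\rceil$
rounds from~\cite{FN18}, where $\Delta>\varepsilon$ bounds the diameter of the
correct inputs.

\section{Performance Bounds}

\subsection{Bounds for Farthest-Point Algorithms}\label{sec:main}

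\subsubsection{Multidimensional Case}

The idea is that a point known to both agents ties $a$ to $a'$.
These two points can then be far apart only if one of the segments $ab$ and
$a'b'$ is long, and long segments bring the midpoints closer together.

\begin{lem}\label{lem:main}
Let $S,S'\subseteq V$ have a common point, and let $\diam(S\cup S')\leq\delta$.
Let $b$ be a point of $S$ farthest from $a\in S$, and let $b'$ be a point of
$S'$ farthest from $a'\in S'$.
Then $m=(a+b)/2$ and $m'=(a'+b')/2$ satisfy
$\norm{m-m'}\leq\sqrt{7/8}\,\delta$.
\end{lem}

\begin{proof}
For $z\in S\cap S'$, the choice of $b$ and $b'$ gives
\begin{equation}\label{eq:edge}
\tfrac12\norm{a-a'}^2
\leq\norm{a-z}^2+\norm{a'-z}^2
\leq\norm{a-b}^2+\norm{a'-b'}^2 ,
\end{equation}
where the first step is the triangle inequality together with
$(p+q)^2\leq2p^2+2q^2$.
The vectors $a-a'$, $a-b'$, $b-a'$, $b-b'$ are the four vectors
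$(m-m')\pm\frac12(a-b)\pm\frac12(a'-b')$.
In the sum of their squared norms the mixed terms cancel, leaving Euler's
identity
\begin{equation}\label{eq:euler}
4\norm{m-m'}^2+\norm{a-b}^2+\norm{a'-b'}^2
=\norm{a-a'}^2+\norm{a-b'}^2+\norm{b-a'}^2+\norm{b-b'}^2 .
\end{equation}
Inserting~\eqref{eq:edge} into~\eqref{eq:euler} yields
\[
4\norm{m-m'}^2
\leq\tfrac12\norm{a-a'}^2+\norm{a-b'}^2+\norm{b-a'}^2+\norm{b-b'}^2
\leq\tfrac72\,\delta^2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, general case]
For any two agents $i$ and $j$, apply Lemma~\ref{lem:main} with $S=\Rcv_i(t)$,
$S'=\Rcv_j(t)$, and $\delta=\Delta(t-1)$.
\end{proof}

\subsubsection{One-dimensional Case}

On the line, the common value keeps both agents away from the ends of the
current range, as in~\cite{CBFN16}.

\begin{proof}[Proof of Theorem~\ref{thm:main}, case $V=\IR$]
Translate so that the values after round $t-1$ lie in $[0,\delta]$, where
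$\delta=\Delta(t-1)$.
Suppose that an agent receives $z$ and moves to $m=(a+b)/2$.
Since $a,b\geq0$, we have $z\leq a+\lvert a-b\rvert\leq4m$, and for MidExtremes
even $z\leq\max\{a,b\}\leq2m$.
So $m\geq\varrho z$, with $\varrho=1/4$ in general and $\varrho=1/2$ for
MidExtremes.
The reflection $x\mapsto\delta-x$ gives $\delta-m\geq\varrho(\delta-z)$.
All agents that receive $z$ thus move into the interval
$[\varrho z,\ \varrho z+(1-\varrho)\delta]$.
As any two agents receive a common value, $c(t)\leq1-\varrho$.
\end{proof}

\subsection{Exact Bounds for One Round}\label{sec:sharp}

For MidExtremes, the common point is close to both ends of each segment, and
hence to its midpoint.
The resulting estimate $\norm{m-z}\leq\frac{\sqrt3}{2}\norm{a-b}$ is standard
and is also used in~\cite{MS26}.
We use it in place of~\eqref{eq:edge}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Let two agents move to $m=(a+b)/2$ and $m'=(a'+b')/2$ in round $t$, and let $z$
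be a value received by both.
Identity~\eqref{eq:euler} holds for any four points.
For the points $a,b,z,z$ it gives
\[
4\norm{m-z}^2=2\norm{a-z}^2+2\norm{b-z}^2-\norm{a-b}^2\leq3\norm{a-b}^2 .
\]
Together with the same bound for the other agent, this implies
\[
\norm{m-m'}^2\leq2\norm{m-z}^2+2\norm{m'-z}^2
\leq\tfrac32\big(\norm{a-b}^2+\norm{a'-b'}^2\big).
\]
Now~\eqref{eq:euler} shows $(4+\frac23)\norm{m-m'}^2\leq4\Delta(t-1)^2$, that
is, $\norm{m-m'}^2\leq\frac67\Delta(t-1)^2$.
\end{proof}

One family of tetrahedra provides both matching examples.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
The upper bounds are part~(i) and Theorem~\ref{thm:main}.
For the lower bounds, choose orthonormal coordinates in a three-dimensional
subspace of $V$, let $h\geq1$, and give agents $1,2,3,4$ the inputs
\[
a=(h,1,0),\qquad b=(h,-1,0),\qquad a'=(-h,0,1),\qquad b'=(-h,0,-1).
\]
All other agents start at a point $z$ in the convex hull of these four, chosen
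below.
Then $\norm{a-b}=\norm{a'-b'}=2$ and $\Delta(0)^2=4h^2+2$.
In round~$1$, every agent hears itself and agent~$5$, agents $1$ and $2$ hear
each other, agents $3$ and $4$ hear each other, and there are no further edges.
This graph is non-split.
If agents $1$ and $3$ move to $(a+b)/2=(h,0,0)$ and $(a'+b')/2=(-h,0,0)$, then
\begin{equation}\label{eq:lower}
c(1)^2\geq\frac{4h^2}{4h^2+2}.
\end{equation}

For MidExtremes, take $z=0$ and $h^2<3$.
The squared distance from $z$ to each of $a,b,a',b'$ is $h^2+1<4$, so the two
moves are forced.
As $h^2\to3$, the right-hand side of~\eqref{eq:lower} tends to $6/7$.

For ApproachExtreme, take $z=(a+a')/2$ and $h^2<7/2$.
Then $\norm{a-z}^2=\norm{a'-z}^2=h^2+\frac12<4$, so the two moves are again
forced.
As $h^2\to7/2$, the right-hand side of~\eqref{eq:lower} tends to $7/8$.
\end{proof}

\section{Conclusion}

In non-split networks with values in a real inner product space, the bound
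$\sqrt{7/8}$ of F\"ugger and Nowak follows from one triangle inequality and one
expansion of squares.
The proof covers every rule that moves to the midpoint of a received value and a
received value farthest from it, and so treats MidExtremes and ApproachExtreme
at once.

Our examples show optimality for a single round only.
They do not reproduce their starting configuration, and we do not determine the
worst-case rate of either algorithm over long executions.

\end{document}
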